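# Principal angles of block GMRES and their relationship to ideal GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $j$ iterations with $L$ right-hand sides, block GMRES has searched a space of dimension up to $jL$, yet the usual a priori bounds use polynomials of degree only $j$. We study the sines of the principal angles between the initial residual and the constraint space. For a nonsingular, nonderogatory matrix and any full-rank initial residual, we prove that the product of the $\ell$ largest sines is at most a constant times the ideal GMRES value at step $(j+1)\ell-1$. The constant is explicit and independent of $j$ and of the right-hand sides, and the matrix need not be diagonalizable. For normal matrices with distinct eigenvalues we prove a matching lower bound. Unless it vanishes for reasons of dimension, the worst-case $\ell$th sine is then the $\ell$th root of that ideal GMRES value, up to factors polynomial in $j$, the condition number and the inverse relative eigenvalue gap. We also treat normal matrices with clustered eigenvalues and draw consequences for total stagnation, restarting, and positive definite block FOM.

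**Key words.** Block Krylov subspace methods, GMRES, ideal GMRES, principal angles, stagnation

**AMS subject classifications.** 65F10, 15A60, 30E10

## 1. Introduction

GMRES [13] solves a linear system by minimizing the residual over a Krylov subspace. Its block version treats
$$AX=B,\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{n\times L},$$
by minimizing every column over the sum of the $L$ Krylov subspaces. For $L=1$, the standard a priori bounds are estimates of the ideal GMRES value [6],
$$\varphi_m(A)=\min_{q\in\mathcal P_m}\|q(A)\|,\qquad \mathcal P_m=\{q:\deg q\le m,\ q(0)=1\}.$$

Soodhalter [16] showed that the progress and stagnation of block GMRES are described by principal angles. Each block iteration produces $L$ sines, which generalize the Givens sine of GMRES. That analysis does not say how large the sines can be for a given matrix. The question is what the larger search space is guaranteed to deliver.

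Let $s_1\ge\dots\ge s_L$ be the sines of the angles between the initial residual and the $j$th constraint space. Our key result, Theorem 3.5, is that for nonsingular, nonderogatory $A$,
$$s_1s_2\cdots s_\ell\le C_\ell(A)\,\varphi_{(j+1)\ell-1}(A),\qquad 1\le\ell\le L, \tag{1.1}$$
for every $j$ and every full-rank initial residual. Here $C_\ell(A)^{1/\ell}$ is polynomially bounded in $n$, the logarithm of the condition number, and the inverse relative distance from $A$ to the derogatory matrices. Every estimate of ideal GMRES thus becomes an estimate for block GMRES with the iteration number multiplied by $\ell$. The gain is large when ideal GMRES converges superlinearly.

For normal matrices with distinct eigenvalues, Theorem 3.7 shows that (1.1) gives the worst case of each sine that is not forced to vanish by dimension. The loss is polynomial in $j$, the condition number and the inverse relative gap.

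Section 2 reviews block GMRES and earlier bounds. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

Throughout, $n\ge2$, $A$ is nonsingular, and arithmetic is exact. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\kappa=\|A\|\|A^{-1}\|$.

## 2. Background

### 2.1. Block GMRES and its principal angles

Let the initial residual $F_0=B-AX_0$ have rank $L$ and reduced QR-factorization $F_0=V_1S_0$. Let $\mathbb K_j(A,F_0)$ be the span of the columns of $F_0,AF_0,\dots,A^{j-1}F_0$. If $P$ is the orthogonal projector onto the constraint space $A\mathbb K_j(A,F_0)$, the $j$th block GMRES residual is $F_j=(I-P)F_0$. Suppressing the index $j$, we set
$$s_i=\sigma_i\big((I-P)V_1\big)=\sigma_i(F_jS_0^{-1}),\qquad i=1,\dots,L.$$
Thus $s_\ell\le\varepsilon$ means that $\|F_jv\|\le\varepsilon\|F_0v\|$ for all $v$ in a subspace of dimension $L-\ell+1$. At the other extreme, $s_L=1$ means total stagnation, in the sense of [16], at each of the first $j$ iterations.

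In the absence of breakdown, the $s_i$ are the singular values of a product of $j$ blocks of the unitary transformations that triangularize the block Hessenberg matrix [16]. Taking determinants shows that $s_1\cdots s_L$ is the product of all $jL$ sines in the CS-decompositions of those transformations. So (1.1) bounds these $jL$ sines much as $\varphi_{jL}(A)$ bounds the product of $jL$ Givens sines.

### 2.2. Existing bounds

For $L=1$ we have $s_1\le\varphi_j(A)$. This is attained when $A$ is normal [5, 8], but not in general [18]. Trefethen [19] estimated $\varphi_j$ by pseudospectra, and Beckermann and Kuijlaars [1] described its superlinear decay for positive definite matrices.

For blocks, Vital [20] bounded the residual by single-vector residuals; see also [4]. Since $(I-P)V_1=(I-P)p(A)V_1$ for $p\in\mathcal P_j$, scalar polynomials give
$$s_\ell\le\min_{p\in\mathcal P_j}\sigma_\ell(p(A)). \tag{2.1}$$
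For normal $A$ this discards $\ell-1$ eigenvalues. O'Leary's bound for block conjugate gradients [12] discards $L-1$ eigenvalues for every column, with a constant depending on the starting block.

Simoncini and Gallopoulos [15] describe the residual by a matrix polynomial and its latent roots, which is the closest precedent for our use of a determinant. The superlinear bounds in [14] are a posteriori. Kubínová and Soodhalter [10] show that eigenvalues alone do not govern block GMRES.

For symmetric matrices and Gaussian starting blocks, [2, 3, 9] give gap-dependent results in which the number of eigenvalues captured grows in proportion to $jL$. We know of no earlier bound that involves ideal GMRES at step $jL$ and holds for every starting block.

## 3. Main Results

Some hypothesis on $A$ is needed for (1.1), because $\varphi_m(A\oplus A)=\varphi_m(A)$ takes no account of multiplicity. We measure multiplicity as follows.

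**Definition 3.1.** Let $T=A^{-1}$ and $R(z)=(I-zT)^{-1}$. For $2\le i\le n$, set
$$\delta_i=\min_{z\in\mathbb C}\sigma_{n+1-i}(I-zT).$$
We write $\Delta_\ell=\delta_2\cdots\delta_\ell$, with $\Delta_1=1$.

By the Eckart–Young theorem, $\delta_i$ is the least $\|E\|$ for which $(I+E)A$ has an eigenvalue of geometric multiplicity at least $i$. We have $\delta_2\le\dots\le\delta_n\le1$, and $\delta_2>0$ exactly when $A$ is nonderogatory. For normal $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$,
$$\delta_2=\min_{i\ne k}\frac{|\lambda_i-\lambda_k|}{|\lambda_i|+|\lambda_k|}.$$

We first encode the sines in one scalar rational function. We then turn a pointwise bound on this function into a bound involving $\|q(A)\|$.

### 3.1. Reduction to a scalar rational function

**Lemma 3.2.** *Suppose $s_\ell>0$. Then $n\ge j\ell+L$. Moreover, there are $V,Y\in\mathbb C^{n\times\ell}$ with orthonormal columns such that $g(z)=\det(Y^*R(z)V)$ satisfies*

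1. $g(0)=s_1\cdots s_\ell$;
2. $g(z)=O(z^{-(j+1)\ell})$ *as* $z\to\infty$;
3. $|g(z)|\le\sigma_1(R(z))\cdots\sigma_\ell(R(z))$ *off the spectrum of* $A$.

*Proof.* Let $Y$ and $W$ contain the leading $\ell$ left and right singular vectors of $(I-P)V_1$, and put $V=V_1W$. Since $s_\ell>0$, we have $PY=0$. Therefore
$$Y^*V=\operatorname{diag}(s_1,\dots,s_\ell),\qquad Y^*A^iV_1=0\quad(1\le i\le j). \tag{3.1}$$
This gives (1). For large $z$,
$$R(z)=A(A-zI)^{-1}=-\sum_{i\ge1}z^{-i}A^i. \tag{3.2}$$
Every entry of $Y^*R(z)V$ is therefore $O(z^{-j-1})$, which gives (2). Property (3) follows from $\sigma_i(Y^*RV)\le\sigma_i(R)$.

Finally, the $j\ell$ columns of $A^*Y,\dots,(A^*)^jY$ are orthogonal to $V_1$. They are also independent. Indeed, if $\sum_{i=k}^j(A^*)^iYv_i=0$, then multiplying by $V^*(A^*)^{-k}$ and using (3.1) gives $v_k=0$. Hence $n\ge j\ell+L$. ∎

Property (2) is the source of the factor $\ell$ in the iteration number.

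### 3.2. From the resolvent to polynomials in $A$

In this subsection $A$ is nonderogatory and $\delta=\delta_2$. The algebra $\mathcal A$ of polynomials in $A$ then has dimension $n$, and it contains $T$ and every $R(z)$. We give it the Frobenius inner product, linear in the first argument. Define
$$N(z):\mathcal A\oplus\mathbb C\to\mathcal A,\qquad N(z)(X,\xi)=(I-zT)X-\delta\xi I.$$

**Lemma 3.3.** *For every $z\in\mathbb C$, the map $N(z)$ is surjective, and its pseudoinverse satisfies $\|N(z)^\dagger\|\le\nu:=\sqrt{2n}/\delta$.*

*Proof.* Let $I-zT=U\Sigma W^*$ be a singular value decomposition, so that $\sigma_i\ge\delta$ for $i<n$. Put $\widetilde X=W^*XU$. Because $X$ commutes with $I-zT$, both
$$\Sigma\widetilde X-\delta\xi I\qquad\text{and}\qquad\widetilde X\Sigma-\delta\xi I$$
are unitarily similar to $N(z)(X,\xi)$. They have the same diagonal entries $\eta_i=\sigma_i\widetilde X_{ii}-\delta\xi$. Their off-diagonal parts therefore have the same Frobenius norm $\eta$, and
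$$\delta^2\sum_{i\ne k}|\widetilde X_{ik}|^2\le\sum_{i\ne k}(\sigma_i^2+\sigma_k^2)|\widetilde X_{ik}|^2=2\eta^2.$$
Restrict to the subspace $\widetilde X_{nn}=0$, whose dimension is at least $n$. There $\delta\xi=-\eta_n$ and $\sigma_i\widetilde X_{ii}=\eta_i-\eta_n$, so
$$\delta^2\Big(|\xi|^2+\sum_i|\widetilde X_{ii}|^2\Big)\le|\eta_n|^2+\sum_{i<n}|\eta_i-\eta_n|^2\le2n\sum_i|\eta_i|^2.$$
Adding the two estimates gives $\|(X,\xi)\|\le\nu\|N(z)(X,\xi)\|_F$ on this subspace. Hence $\sigma_n(N(z))\ge1/\nu$. ∎

The next proof applies $\bar\partial=\partial/\partial\bar z$ to a smooth right inverse. This device is familiar from Hörmander's treatment of the corona problem [7], and the resulting area integral resembles the Helffer–Sjöstrand formula.

**Lemma 3.4.** *Let $\Lambda$ be a linear functional on $\mathcal A$ with $|\Lambda(R(z))|\le\|R(z)\|_F$ off the spectrum. Then*
$$|\Lambda(G)|\le\frac{3n}{\delta}\sqrt{\log(6n\kappa)}\;\|G\|_F\qquad\text{for all }G\in\mathcal A.$$

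*Proof.* By Lemma 3.3, $N^\dagger=N^*(NN^*)^{-1}$ is smooth on $\mathbb C$, and $\ker N(z)$ is spanned by one unit vector $(x(z),\xi(z))$. Off the spectrum, $x=\delta\xi R(z)$. Consequently
$$|\Lambda(x)|\le\|x\|_F\le\min\{1,\sqrt n\,\|R(z)\|\}. \tag{3.3}$$

Let $\mathcal T$ be multiplication by $T$ on $\mathcal A$, and let $\mathcal E(X,\xi)=X$. Set
$$D=N^\dagger\mathcal T,\qquad H=\mathcal ED.$$
Since $N(z)=N(0)-z\mathcal T\mathcal E$, we have $\bar\partial N=0$ and $\bar\partial N^*=-\mathcal E^*\mathcal T^*$. The product rule gives
$$\bar\partial N^\dagger=-(I-N^\dagger N)\,\mathcal E^*\mathcal T^*(NN^*)^{-1}.$$
Here $I-N^\dagger N$ is the orthogonal projector onto $\ker N$, and $D^*D=\mathcal T^*(NN^*)^{-1}\mathcal T$. Thus
$$(\bar\partial H)G=-\langle DG,Dx\rangle\,x.$$

As $z\to\infty$ we have $N=-z(\mathcal T\mathcal E+O(|z|^{-1}))$, with $\mathcal T\mathcal E$ surjective. It follows that $H=-z^{-1}I+O(|z|^{-2})$. Green's formula $\int_{|z|<r}\bar\partial H\,da=\frac1{2\mathrm i}\oint_{|z|=r}H\,dz$, with $da$ denoting area measure, now yields
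$$G=\lim_{r\to\infty}\frac1\pi\int_{|z|<r}\langle DG,Dx\rangle\,x\,da. \tag{3.4}$$
Taking the trace of this operator identity on $\mathcal A$ gives $\int_{\mathbb C}\|Dx\|^2da=\pi n$. Apply $\Lambda$ to (3.4), and use (3.3) and the Cauchy–Schwarz inequality, to obtain
$$|\Lambda(G)|^2\le\frac n\pi\,\|G\|_F^2\int_{\mathbb C}\|D\|^2\|x\|_F^2\,da. \tag{3.5}$$

It remains to estimate the integral. We have $\|D\|\le\nu\|T\|$. Since $z\mathcal T=I-N\mathcal E^*$, we also have $\|D\|\le(\nu+1)/|z|$. For $|z|\ge b:=2\sqrt n\|A\|$, (3.2) and (3.3) give $\|x\|_F\le b/|z|$. Splitting the integral at $|z|=1/\|T\|$ and $|z|=b$ bounds it by
$$\pi\nu^2+2\pi(\nu+1)^2\log(2\sqrt n\,\kappa)+\pi(\nu+1)^2\le2\pi(\nu+1)^2\log(6n\kappa).$$
Insert this into (3.5) and use $\nu+1\le3\nu/2$, which holds because $\nu\ge2$. ∎

### 3.3. The bound by ideal GMRES

**Theorem 3.5.** *Let $A$ be nonsingular and nonderogatory. For every $F_0\in\mathbb C^{n\times L}$ of rank $L$, every $j\ge0$ and every $1\le\ell\le L$,*
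$$s_1s_2\cdots s_\ell\le\frac{K}{\delta_2\cdots\delta_\ell}\,\varphi_{(j+1)\ell-1}(A),\qquad K=\frac{3n^{3/2}\sqrt{\log(6n\kappa)}}{\delta_2}. \tag{3.6}$$
*If $A$ is also normal, (3.6) holds with $K=\ell$.*

*Proof.* We may assume $s_\ell>0$. Take $g$ from Lemma 3.2. Since $\sigma_i(R(z))\le1/\delta_i$ for $i\ge2$,
$$|g(z)|\le\|R(z)\|/\Delta_\ell. \tag{3.7}$$

Let $\chi$ be the characteristic polynomial of $A$. As $\chi R$ is a matrix polynomial, (3.7) shows that $\chi g$ has no finite poles. Also $g(\infty)=0$. Thus $g$ lies in the $n$-dimensional space $\{h/\chi:\deg h<n\}$.

The map $\Lambda\mapsto\Lambda(R(\cdot))$ sends the dual of $\mathcal A$ into this space. It is injective by (3.2) and $R(0)=I$, and hence bijective. So $g(z)=\Lambda(R(z))$ for a unique $\Lambda$.

Put $m=(j+1)\ell-1$. Lemma 3.2 and (3.2) give $\Lambda(I)=s_1\cdots s_\ell$ and $\Lambda(A^i)=0$ for $1\le i\le m$. Therefore
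$$s_1\cdots s_\ell=\Lambda(q(A))\qquad\text{for every }q\in\mathcal P_m. \tag{3.8}$$
By (3.7), Lemma 3.4 applies to $\Delta_\ell\Lambda$. Since $\|q(A)\|_F\le\sqrt n\|q(A)\|$, this proves (3.6).

If $A$ is normal, we may take it to be diagonal. The Cauchy–Binet formula gives
$$g(z)=\sum_{|\alpha|=\ell}c_\alpha\prod_{i\in\alpha}(1-z/\lambda_i)^{-1},\qquad c_\alpha=\overline{\det Y(\alpha,:)}\,\det V(\alpha,:). \tag{3.9}$$
Cauchy–Binet and Cauchy–Schwarz also give $\sum|c_\alpha|\le1$. By partial fractions,
$$\Lambda(q(A))=\sum_\alpha c_\alpha\sum_{i\in\alpha}q(\lambda_i)\prod_{k\in\alpha\setminus\{i\}}(1-\lambda_i/\lambda_k)^{-1}.$$
The numbers $|1-\lambda_i/\lambda_k|$, $k\ne i$, are the nonzero singular values of $I-\lambda_iT$. Any $\ell-1$ of them have product at least $\Delta_\ell$. Hence $|\Lambda(q(A))|\le\ell\|q(A)\|/\Delta_\ell$, and (3.8) completes the proof. ∎

### 3.4. The case of a normal matrix

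We now construct slowly converging blocks. Call $F_0$ *decoupled* if its columns lie in mutually orthogonal invariant subspaces of $A$. The constraint space is then an orthogonal sum, and the sines are the relative residual norms of $L$ independent GMRES runs.

Let $A$ be normal, with orthonormal eigenvectors $u_i$. Assume that $j\ge1$, that $n\ge(j+1)\ell$, and that no eigenvalue has multiplicity greater than $\ell$. Choose disjoint index sets $J_1,\dots,J_\ell$, each of size $j+1$, that maximize
$$\prod_{r=1}^\ell\ \prod_{\substack{i,k\in J_r\\ i<k}}|\lambda_i-\lambda_k|. \tag{3.10}$$
For $\ell=1$ these are Fekete points. Products of this kind also appear in the expansion of block Krylov determinants used in [9]. The maximum is positive: list equal eigenvalues consecutively and deal the first $(j+1)\ell$ cyclically into the sets.

Let $J=\bigcup_rJ_r$ and $c=(j+1)(1+\kappa)$, and define
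$$p_r(z)=\prod_{k\in J_r}(1-z/\lambda_k),\qquad d_k(z)=|1-z/\lambda_k|,\qquad w_k=|\lambda_kp_r'(\lambda_k)|\quad(k\in J_r).$$
Let $\omega_r=\min_{k\in J_r}w_k$. Let $*$ be an index minimizing $w_k$ over $J$, with the sets numbered so that $*\in J_1$.

**Lemma 3.6.** *For all $1\le r,t\le\ell$ the following hold.*

(a) *If $i\notin J$ and $k\in J_r$, then $|p_r(\lambda_i)|\le d_k(\lambda_i)w_k$. In particular, $|p_r(\lambda_i)|\le(1+\kappa)\omega_r$.*

(b) *If $i\in J$, then $|p_t(\lambda_i)|\le c\,w_i$.*

(c) *For every $z$, we have $\omega_t\min_{k\in J_t}d_k(z)\le(j+1)|p_t(z)|$.*

(d) *If $L\ge\ell$ and $n\ge j\ell+L$, some decoupled $F_0\in\mathbb C^{n\times L}$ of rank $L$ has $s_\ell\ge w_*/(j+1)$.*

*Proof.* For $k\in J_r$, let $h_k$ be the Lagrange basis polynomial of $\lambda_k$ on the nodes indexed by $J_r$. Then
$$|p_r(z)|=|h_k(z)|\,d_k(z)\,w_k.$$
Replacing $\lambda_k$ by $z$ multiplies the $r$th factor of (3.10) by $|h_k(z)|$. Maximality gives $|h_k(\lambda_i)|\le1$ for $i\notin J$, which is (a). The identity $\sum_{k\in J_t}h_k=1$ gives (c).

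For (b), let $i\in J_r$. We may assume $p_t(\lambda_i)\ne0$, so that $t\ne r$. Exchanging $i$ with $k\in J_t$ cannot increase (3.10). Hence $|h_i(\lambda_k)h_k(\lambda_i)|\le1$, that is,
$$|p_r(\lambda_k)|\,|p_t(\lambda_i)|\le d_i(\lambda_k)\,d_k(\lambda_i)\,w_iw_k.$$
The partial fraction expansion of $p_r(z)/(zp_t(z))$ gives
$$\frac{p_r(z)}{p_t(z)}=1+\sum_{k\in J_t}\frac{p_r(\lambda_k)}{\lambda_kp_t'(\lambda_k)}\,\frac z{z-\lambda_k}. \tag{3.11}$$
The left side vanishes at $z=\lambda_i$. Therefore
$$1\le\sum_{k\in J_t}\frac{|p_r(\lambda_k)|}{w_k\,d_i(\lambda_k)}\le\frac{w_i}{|p_t(\lambda_i)|}\sum_{k\in J_t}d_k(\lambda_i)\le\frac{c\,w_i}{|p_t(\lambda_i)|}.$$

For (d), we use the known worst-case vector for $j+1$ eigenvalues [11], namely $b_r=\sum_{k\in J_r}w_k^{-1/2}u_k$. Since $|h_k(0)|=1/w_k$, every $p\in\mathcal P_j$ satisfies
$$1=\Big|\sum_{k\in J_r}h_k(0)p(\lambda_k)\Big|\le\|b_r\|\,\|p(A)b_r\|.$$
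The relative GMRES residual for $b_r$ is thus at least $\|b_r\|^{-2}\ge w_*/(j+1)$. Let $F_0$ consist of $b_1,\dots,b_\ell$ and $L-\ell$ eigenvectors $u_i$ with $i\notin J$. ∎

**Theorem 3.7.** *Let $A$ be normal and nonsingular with distinct eigenvalues. Let $j\ge1$ and $1\le\ell\le L\le n$. If $n<j\ell+L$, then $s_\ell=0$ for every $F_0$ of rank $L$. Otherwise,*
$$\frac{\delta_2}{(j+1)^3(1+\kappa)^2}\,\varphi_{(j+1)\ell-1}(A)^{1/\ell}\ \le\ \sup_{F_0}s_\ell\ \le\ \frac2{\delta_2}\,\varphi_{(j+1)\ell-1}(A)^{1/\ell},$$
*where $F_0$ ranges over the $n\times L$ matrices of rank $L$. A decoupled block achieves the lower bound.*

*Proof.* The first statement follows from Lemma 3.2. The upper bound follows from Theorem 3.5, because $s_\ell^\ell\le s_1\cdots s_\ell$, $\Delta_\ell\ge\delta_2^\ell$ and $\ell^{1/\ell}\le2$.

For the lower bound, consider
$$q(z)=\frac{p_1(z)\cdots p_\ell(z)}{1-z/\lambda_*}\in\mathcal P_{(j+1)\ell-1}. \tag{3.12}$$
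Let $t\ge2$. Then $d_k(\lambda_*)\ge\delta_2$ for $k\in J_t$, so parts (b) and (c) of Lemma 3.6 give $\omega_t\le(j+1)c\,w_*/\delta_2$.

For $i\notin J$, part (a) now gives
$$|q(\lambda_i)|\le w_*\prod_{t\ge2}(1+\kappa)\omega_t\le w_*^\ell\,(c^2/\delta_2)^{\ell-1}.$$
Part (b) gives $|q(\lambda_*)|\le w_*^\ell c^{\ell-1}$, and $q$ vanishes at the remaining eigenvalues. Thus $\varphi_{(j+1)\ell-1}(A)^{1/\ell}\le c^2w_*/\delta_2$, and part (d) finishes the proof. ∎

The constants in Theorem 3.7 do not involve $n$, $\ell$ or $L$. The theorem therefore transfers asymptotic results such as those of [1].

Suppose a sequence of normal matrices of order $n$ with distinct nonzero eigenvalues has $\log(\kappa/\delta_2)=o(n)$. Suppose also that $n^{-1}\log\varphi_{\lfloor\tau n\rfloor}\to-f(\tau)$, with $f$ continuous on $(0,1)$. For fixed $\ell\le L$ and $0<\tau<1/\ell$, at iteration $j=\lfloor\tau n\rfloor$ we then have
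$$n^{-1}\log\sup_{F_0}s_\ell\to-f(\ell\tau)/\ell.$$

### 3.5. The case of clustered eigenvalues

When eigenvalues coalesce, $\varphi_m$ no longer describes the worst case. For normal matrices the decoupled block remains nearly worst, provided that clusters contain at most $\ell$ eigenvalues.

**Theorem 3.8.** *Let $A$ be normal and nonsingular. Let $j\ge1$, $1\le\ell\le L$, $n\ge j\ell+L$ and $\delta_{\ell+1}>0$. Then, with an absolute constant $C$,*
$$\frac{w_*}{j+1}\le\sup_{F_0}s_\ell\le C\,\ell^2(j+1)^8\Big(\frac\kappa{\delta_{\ell+1}}\Big)^4w_*.$$
*A decoupled block achieves the lower bound.*

*Proof.* The lower bound is Lemma 3.6(d). For the upper bound, write $\delta=\delta_{\ell+1}$ and $\rho=\delta/(4(j+1))$, and let $\lesssim$ hide absolute constants. For each $z$, at most $\ell$ indices $k$ have $d_k(z)<\delta$. Call $i$ *active* if $i\notin J$ or $i=*$.

We first bound the $p_t$ near active eigenvalues. Let $i$ be active and $d_i(z)\le\rho$. Whenever $d_k(\lambda_i)\ge\delta$,
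$$|d_k(z)-d_k(\lambda_i)|\le\rho\,(1+d_k(\lambda_i))\le\frac{d_k(\lambda_i)}{2(j+1)}. \tag{3.13}$$
At most $\ell-1$ indices $k\ne i$ have $d_k(\lambda_i)<\delta$, so some $J_r$ contains none of them. Put $\tilde p(z)=\prod_{k\in J_r\setminus\{i\}}(1-z/\lambda_k)$. By (3.13), $|\tilde p(z)|\le2|\tilde p(\lambda_i)|$, and $d_k(z)\ge\delta/2$ for $k\in J_r\setminus\{i\}$.

Use (3.11) with $r$ and $t$ interchanged, together with Lemma 3.6(b). For every $t$ we obtain
$$|p_t(z)|\le|p_r(z)|\Big(1+c\sum_{k\in J_r}\big(1+d_k(z)^{-1}\big)\Big)\lesssim\frac{c(j+1)}\delta\,|\tilde p(\lambda_i)|. \tag{3.14}$$
If $i\in J_r$, the term $d_i(z)^{-1}$ is cancelled by the corresponding factor of $p_r$.

For $i=*$ we have $|\tilde p(\lambda_*)|\le cw_*$. By comparing areas, the disk $d_*(z)\le\rho$ contains a point at distance at least $\rho|\lambda_*|/(2\ell)$ from the at most $\ell$ eigenvalues with $d_k(\lambda_*)<\delta$. At this point $d_k(z)\gtrsim\rho/\ell$ for all $k$, by (3.13) and $|\lambda_k|\le|z|+|z-\lambda_k|$. Lemma 3.6(c) and (3.14) then give
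$$\omega_t\lesssim\ell(j+1)^3c^2\delta^{-2}w_*\qquad\text{for all }t.$$

For $i\notin J$, Lemma 3.6(a) gives $|\tilde p(\lambda_i)|\le(1+\kappa)\omega_r$. Hence for every active $i$ and all $t$,
$$|p_t(z)|\le\beta\quad\text{when }d_i(z)\le\rho,\qquad\text{where }\beta\lesssim\ell(j+1)^3c^4\delta^{-3}w_*. \tag{3.15}$$

Now let $F_0$ have $s_\ell>0$. Take $g$ as in (3.9), which does not require distinct eigenvalues, and $q$ as in (3.12). Since $q(z)g(z)/z=O(z^{-2})$, its residues sum to zero. As $\sum|c_\alpha|\le1$, it suffices to bound, for each $\alpha$, the sum of the residues away from $0$ of
$$\frac{q(z)}{z\prod_{k\in\alpha}(1-z/\lambda_k)}.$$
Its nonzero poles lie at eigenvalues $\lambda_k$ with $k\in\alpha$ active.

Let $\rho'=\rho/(5(\ell+1))$, and form the union of the disks $d_k(z)\le\rho'$ for $k\in\alpha\cup\{*\}$. Across each disk, $\log z$ varies by at most $2\rho'/(1-\rho')$. A component containing an active $\lambda_i$ therefore lies in $d_i(z)\le e^{\rho/2}-1\le\rho$, where (3.15) applies. On its boundary, $d_k\ge\rho'$ for all $k\in\alpha\cup\{*\}$. Integrating around these components gives
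$$s_\ell^\ell\le g(0)\le\frac{(\ell+1)\rho'}{1-\rho'}\cdot\frac{\beta^\ell}{(\rho')^{\ell+1}}\le4\ell\,(\beta/\rho')^\ell.$$
Taking $\ell$th roots proves the result. ∎

### 3.6. Stagnation, breakdown, restarts and block FOM

**Corollary 3.9.** *Let $A$ be nonsingular and nonderogatory, let $1\le\ell\le L$, and let $K$ be as in (3.6).*

1. *If block GMRES totally stagnates at each of its first $j$ iterations, then $\varphi_{(j+1)L-1}(A)\ge\Delta_L/K$.*
2. *If $\varphi_m(A)\le(\varepsilon\delta_2)^\ell/K$, then $s_\ell\le\varepsilon$ from iteration $\lfloor m/\ell\rfloor$ onward.*
3. *Each cycle of block GMRES with restart length $j$ multiplies the product of the $\ell$ largest singular values of the residual by at most $K\varphi_{(j+1)\ell-1}(A)/\Delta_\ell$.*

*Proof.* Statements (1) and (2) are immediate from (3.6). For (3), use $F_j=(I-P)V_1S_0$ and the submultiplicativity of the product of the $\ell$ largest singular values. If a cycle starts from a rank-deficient residual, apply (3.6) to a basis of its range. If the rank is below $\ell$, the product is already zero. ∎

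Statement (2) says that the normalized residual loses numerical rank by an iteration determined by $A$ alone. Statement (3) needs a bound valid for all starting blocks, since restart residuals depend on $A$.

Nothing above excludes breakdown of the block Arnoldi process. If dependent vectors are replaced by random ones, as in [16], the search space still contains $\mathbb K_j(A,F_0)$. The sines can only decrease, so all our upper bounds on them remain valid.

Finally, let $A$ be Hermitian positive definite. Block FOM is then block conjugate gradients, and its errors $E_j$ are minimal in the $A$-norm. Since $A^{1/2}\mathbb K_j(A,F_0)=A\mathbb K_j(A,A^{1/2}E_0)$, the matrix $A^{1/2}E_j$ is the block GMRES residual for the starting block $A^{1/2}E_0$. Under their respective hypotheses, Theorems 3.5, 3.7 and 3.8 therefore hold for the singular values of $A^{1/2}E_j(E_0^*AE_0)^{-1/2}$.

## 4. Examples

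### 4.1. Total stagnation for the shift matrix

Let $A$ be the cyclic shift used in [16], with $n=(j+1)L$. Let $F_0$ have the columns $e_{1+r(j+1)}$, $0\le r<L$. Block GMRES totally stagnates for $j$ iterations, whereas $\varphi_n(A)=0$. The index $(j+1)\ell-1$ in Theorem 3.5 therefore cannot be increased.

Next let $Z$ be the cyclic shift of order $j+1$, and let $A=Z\oplus e^{\mathrm i\theta}Z$ with small $\theta>0$. The block $[e_1,e_{j+2}]$ totally stagnates for $j$ iterations. Here $\delta_2=\sin(\theta/2)$, and $q(z)=1-z^{j+1}$ gives $\varphi_{2j+1}(A)\le(j+1)\theta$. A factor of order $1/\delta_2$ is thus unavoidable for $\ell=2$.

### 4.2. Equally spaced eigenvalues

Let $A=\operatorname{diag}(1,\dots,n)$, so that $\delta_2=1/(2n-1)$. For $m<n$ put
$$Q_m=\prod_{i=1}^m\frac{n+i}{n-i}\ge e^{m^2/n}.$$
The orthonormal discrete Chebyshev polynomials on $\{1,\dots,n\}$ satisfy $\pi_m(0)^2=(2m+1)Q_m/n$, by the formulas in [17, §2.8]. The least Euclidean norm of $q\in\mathcal P_m$ on this set is $(\sum_{i\le m}\pi_i(0)^2)^{-1/2}$. Hence
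$$n^{-1}Q_m^{-1/2}\le\varphi_m(A)\le\sqrt n\,Q_m^{-1/2}.$$
For every starting block, Theorem 3.5 gives
$$s_\ell\le3n\,e^{-\ell j^2/(2n)}.$$

For fixed $\ell\le L$ and $\sqrt{n\log n}\ll j\ll n$, Theorem 3.7 shows that this exponent is asymptotically exact in the worst case.

For comparison, multiply the polynomial in (2.1) by $\ell-1$ linear factors vanishing at the discarded eigenvalues. This shows that the right side of (2.1) is at least $n^{1-\ell}\varphi_{j+\ell-1}(A)$, which is $e^{-(1+o(1))j^2/(2n)}$ in the same range. The bound (2.1) thus misses the factor $\ell$ in the exponent.

### 4.3. A matrix that cannot be diagonalized

Let $A=I+M$, where $Me_i=a_ie_{i+1}$ with $a_i=1-i/n$ for $i<n$, and $Me_n=0$. Then $A$ has a single Jordan block, $\|A\|\le2$ and $\kappa\le2n$. The polynomial $(1-z)^m$ gives $\varphi_m(A)\le e^{-m^2/(2n)}$.

To bound $\delta_2$, combine the last $n-1$ rows of $M-\zeta I$ with coefficients $v_1,\dots,v_{n-1}$. The result has entries $y_i=a_iv_i-\zeta v_{i-1}$, where $v_0=v_n=0$. Solving forward where $a_i\ge|\zeta|$, and backward elsewhere, gives $|v_i|\le n\|y\|_1$. Hence $\sigma_{n-1}(M-\zeta I)\ge n^{-2}$ for all $\zeta$, and $\delta_2\ge1/(2n^2)$. Theorem 3.5 yields
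$$s_\ell\le2n^2\Big(3n^{3/2}\sqrt{\log(12n^2)}\Big)^{1/\ell}e^{-\ell j^2/(2n)}.$$

## 5. Conclusions

For a nonderogatory matrix, the $\ell$ slowest directions of block GMRES are together reduced, up to an explicit constant, at least as much as ideal GMRES guarantees in $\ell$ times as many iterations. This holds for every full-rank starting block. For normal matrices with distinct eigenvalues it determines the worst case of each principal angle, up to the factors in Theorem 3.7.

The results do not improve the bound on the largest sine, and Theorem 3.7 with $\ell=1$ limits what any bound valid for all blocks could gain there. We have not proved a matching lower bound for nonnormal matrices, where ideal GMRES need not be attained even for $L=1$ [18]. Nor do we claim that the polynomial factors are optimal.
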